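\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vect}{\operatorname{vec}}

\begin{document}

\title{A Short Proof of the Calculable Error Bound for
Finite-Buffer Power-of-Two-Choices in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $N$ servers under power-of-two-choices load balancing, with Poisson
arrivals, exponential service times, buffer size $b=O(\log N)$ and load
$\lambda=1-\gamma N^{-\alpha}$, where $0<\gamma\le1$ is fixed. For
$0<\alpha<1/18$, Hairi, Liu and Ying determined the steady-state mean-square
error of the mean-field approximation up to $o(N^{-1-\alpha})$. We give a
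short, self-contained proof of their theorem, with a misprinted sign corrected.
The proof sets the stationary mean drift of two explicit functions to zero: the
cube of a smoothed weighted $\ell_1$ norm, and a quadratic form. It needs
neither a perturbation analysis of the nonlinear mean-field model nor a
partition of the state space. It bounds the remainder by
$707\,b^{16}(1-\lambda)^{-4}N^{-3/2}$ for all $N$, all finite $b$ and all
$0<\lambda<1$, which extends the theorem to $0<\alpha<1/10$.
\end{abstract}

\section{Introduction}

A mean-field model replaces the random state of a many-server system by the
solution of a differential equation, and the stationary distribution by an
equilibrium point. The standard example is the supermarket model under
power-of-two-choices (Po2), in which each job joins the shorter of two randomly
sampled queues \citep{Mit96,VDK96}. To use the approximation for a system with
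$N$ servers, one needs to know its error. At a fixed load and in a fixed
dimension, the mean-square error is $O(1/N)$ \citep{Yin18}, and the coefficient
of $1/N$ can be computed from a Lyapunov equation \citep{GasVan18}.

The question is harder in heavy traffic, where the load is
$\lambda=1-\gamma N^{-\alpha}$ and the buffer size $b=O(\log N)$ may grow. The
dimension of the mean-field model, its equilibrium and its rate of convergence
then all vary with $N$. \citet{Yin17} bounded the order of the error in heavy
traffic. \citet[Theorem~1]{HLY} identified its dominant term for
$0<\alpha<1/18$.

The proof in \citet{HLY} has fourteen lemmas, and its hardest part is state
space concentration (SSC). It starts from a second-moment bound and from
perturbation estimates for the nonlinear mean-field flow, both adapted from
\citet{Yin17}. An induction, with a new nonlinear Stein's equation at each
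step, then bounds all even moments. Finally the state space is split into a
small ball and its complement, and the radius is tuned against the order of the
moment. This paper replaces all of these steps by one drift inequality. Its
contributions are as follows.

\begin{itemize}
\item We prove the theorem of \citet{HLY}, with a misprinted sign corrected
(Remark~\ref{rem:sign}), from three short lemmas. No estimate is imported from
earlier work. The remainder is bounded explicitly for every $N$, and for
$b=O(\log N)$ it is $o(N^{-1-\alpha})$ in the larger range $0<\alpha<1/10$.

\item As to method, we write the nonlinear drift exactly as $A(s)(s-s^*)$,
where $s^*$ is the equilibrium, and give a closed-form weight vector for which
every matrix $A(s)$ is contracting. This one vector yields a third-moment bound
for the stochastic system, the invertibility of the matrix in the dominant
term, and a bound on the solution of the linearized Stein's equation.
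\end{itemize}

\section{Related Work}

We discuss the sources of the method first, and then results on Po2. Stein's
method for steady-state approximations of queues was developed in
\citet{BDF16}, and for mean-field models in \citet{Yin17,Yin18} and
\citet{Gas17}. Our quadratic test function, and the vectorization of the
Lyapunov equation that defines it, are taken from \citet{HLY}, who build on
\citet{GasVan18}. Deriving stationary moment bounds from a drift inequality is
classical \citep{Haj82,BGT01,ErySri12}. Replacing $|z|$ by
$\sqrt{z^2+\varepsilon^2}$ is the familiar device behind Kato's inequality
\citep{Kat72}, and smoothed norms serve as Lyapunov functions for contractive
stochastic approximation in \citet{CMSS20}.

For Po2, the use of a weighted $\ell_1$ distance as a Lyapunov function of the
mean-field model is due to \citet{Mit96}. \citet[Lemma~5]{Yin16} constructs
piecewise-defined weights for a truncated model. The heavy-traffic estimate of
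\citet{Yin17}, as used in \citet{HLY}, gives a convergence rate of about
$N^{-2\alpha}$. Our Lemma~\ref{lem:weights} is a version of the same idea. Its
weights are given by one formula and yield the rate $(1-\lambda)/b^2$, and we
apply them directly to the Markov chain. Recently, \citet{Yin26} approximated
the stationary covariance of heterogeneous mean-field models with error
$O(N^{-3/2})$. That work also relies on stationary moments of fixed order,
which it obtains from derivative bounds on the flow and a coupling. It assumes
stability constants independent of the system size, and its Po2 application has
buffer size two, so it does not cover the regime considered here.

\section{System Model}

There are $N$ servers, each with room for $b\ge1$ jobs, counting the job in
service. Service times are independent and exponential with mean one. Jobs
arrive in a Poisson stream of rate $\lambda N$, where $0<\lambda<1$. Each job
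samples two servers independently and uniformly and joins the less loaded one.
It is lost if both are full. By \emph{heavy traffic} we mean that $N\to\infty$
with
\begin{equation}\label{eq:HT}
\lambda=1-\gamma N^{-\alpha},\qquad b=O(\log N),
\end{equation}
where $0<\gamma\le1$ and $\alpha>0$ are fixed.

Let $S_k(t)$ be the fraction of servers holding at least $k$ jobs. Then
$(S_1(t),\dots,S_b(t))$ is a finite irreducible Markov chain with values in
\[
\mathcal S=\{s\in\mathbb R^b: 1\ge s_1\ge\dots\ge s_b\ge0\}.
\]
We always set $s_0=1$ and $s_{b+1}=0$. With $e_k$ the $k$th unit vector, the
transitions are, for $1\le k\le b$,
\[
s\to s+\frac{e_k}{N}\ \text{ at rate }\lambda N(s_{k-1}^2-s_k^2),\qquad
s\to s-\frac{e_k}{N}\ \text{ at rate }N(s_k-s_{k+1}).
\]
Thus coordinate $k$ has drift $f_k(s)$ and jumps at rate $2N\tilde f_k(s)$,
where
\[
f_k(s)=\lambda(s_{k-1}^2-s_k^2)-(s_k-s_{k+1}),\qquad
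\tilde f_k(s)=\tfrac12\left[\lambda(s_{k-1}^2-s_k^2)+(s_k-s_{k+1})\right].
\]
The total jump rate is at most $2N$, because
\begin{equation}\label{eq:rate}
\sum_{k=1}^b\tilde f_k(s)=\tfrac12\left[\lambda(1-s_b^2)+s_1\right]
\in[\lambda/2,\,1]\qquad(s\in\mathcal S).
\end{equation}
Let $G$ be the generator of the chain, and let $S$ have its stationary
distribution. Since the chain is finite, every function $g$ satisfies
\begin{equation}\label{eq:BAR}
\E[Gg(S)]=0.
\end{equation}

The mean-field model is $\dot s=f(s)$. We write $s^*\in\mathcal S$ for its
equilibrium, so that $f(s^*)=0$.\footnote{Existence follows from Brouwer's
theorem. The $k$th coordinate of $s+f(s)/3$ is $\Psi(s_{k-1},s_k,s_{k+1})$ for a
function $\Psi$ that is nondecreasing in each argument on $[0,1]^3$, with
$\Psi(0,0,0)=0$ and $\Psi(1,1,1)=1$. Hence $s\mapsto s+f(s)/3$ maps $\mathcal S$
into itself. Our proofs do not use uniqueness.} The Jacobian $J=J(s^*)$ of $f$
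at $s^*$ is the $b\times b$ tridiagonal matrix with
\[
J_{kk}=-1-2\lambda s_k^*,\qquad J_{k,k+1}=1,\qquad J_{k+1,k}=2\lambda s_k^*.
\]
The $\ell_2$ norm is written $\|\cdot\|$ and the $\ell_1$ norm $|\cdot|$.
Inequalities between vectors or matrices are entrywise.

\section{Main Results and Methodology}

Let $\otimes$ be the Kronecker product, let $\vect(\cdot)$ stack the columns of
a matrix, and put
$\tilde F=\operatorname{diag}(\tilde f_1(s^*),\dots,\tilde f_b(s^*))$.

\begin{theorem}[Calculable Error Bound]\label{thm:main}
Let $N,b\ge1$ and $0<\lambda<1$. The matrix
$J^\top\otimes I+I\otimes J^\top$ is invertible, and
\[
D=-2\vect(\tilde F)^\top\left(J^\top\otimes I+I\otimes J^\top\right)^{-1}\vect(I)
\]
satisfies
\begin{equation}\label{eq:main}
\left|\E\left[\|S-s^*\|^2\right]-\frac DN\right|
\le\frac{707\,b^{16}}{(1-\lambda)^4N^{3/2}}.
\end{equation}
In particular, in the heavy-traffic regime \eqref{eq:HT} with
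$0<\alpha<\frac1{10}$,
\begin{equation}\label{eq:asym}
\E\left[\|S-s^*\|^2\right]=\frac DN+o\left(\frac1{N^{1+\alpha}}\right).
\end{equation}
\end{theorem}

We have not optimized the constant or the power of $b$ in \eqref{eq:main}.

\begin{remark}[Size of the Dominant Term]\label{rem:size}
We have $\lambda/6\le D\le b^4/(1-\lambda)$. Hence, under \eqref{eq:HT} with
$0<\alpha<\frac18$,
\[
\E\left[\|S-s^*\|^2\right]=(1+o(1))\frac DN
=O\left(\frac{\log^4N}{N^{1-\alpha}}\right).
\]
\end{remark}

\begin{remark}[Sign]\label{rem:sign}
For $0<\alpha<\frac1{18}$, \eqref{eq:asym} is Theorem~1 of \citet{HLY}, except
that the statement there omits the minus sign in $D$. The omission is a
misprint. The sign is present in Step~2 of their proof, and by
Remark~\ref{rem:size} the right-hand side of \eqref{eq:asym} would be negative
for large $N$ without it.
\end{remark}

The proof applies \eqref{eq:BAR} to two functions.
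\begin{enumerate}
\item The first is $V^3$, where $V$ is a weighted $\ell_1$ distance from $s^*$,
rescaled and with its corners rounded at the scale $N^{-1/2}$. The rounding
lets the contraction of the mean-field model pass to the Markov chain at the
cost of an additive constant. This bounds $\E[|S-s^*|^3]$.

\item The second is the quadratic form that solves Stein's equation for the
linearized model. As $f$ is quadratic, this gives an exact formula for the
mean-square error. Its error terms are at most cubic in $|S-s^*|$, so the third
moment controls them on the whole state space.
\end{enumerate}

\section{Proofs}

Throughout, we write
\[
x=s-s^*,\qquad X=S-s^*,\qquad
\delta=\frac{1-\lambda}{b^2},\qquad
\kappa=\frac{b^2}{\delta}=\frac{b^4}{1-\lambda}\ge1,
\]
with $x_0=x_{b+1}=0$. For $s\in\mathcal S$, put
$a_k=\lambda(s_k+s_k^*)\in[0,2]$, so that
$\lambda s_k^2-\lambda(s_k^*)^2=a_kx_k$. Subtracting $f_k(s^*)=0$ from $f_k(s)$
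gives
\begin{equation}\label{eq:secant}
f_k(s)=a_{k-1}x_{k-1}-(1+a_k)x_k+x_{k+1}.
\end{equation}
That is, $f(s)=A(s)x$, where $A=A(s)$ is tridiagonal with $A_{kk}=-1-a_k$,
$A_{k,k+1}=1$ and $A_{k+1,k}=a_k$. Its off-diagonal entries are nonnegative,
its diagonal entries lie in $[-3,-1]$, and $A(s^*)=J$.

\subsection{State Space Concentration}

\begin{lemma}[Weights]\label{lem:weights}
There is a positive vector $w\in\mathbb R^b$ with $\sum_kw_k=1$ and
$\max_kw_k\le b\min_kw_k$ such that
\[
w^\top A(s)\le-\delta\,w^\top\qquad\text{for all }s\in\mathcal S.
\]
\end{lemma}

\begin{proof}
Summing $f_j(s^*)=0$ over $j\ge k$ gives
$s_k^*=\lambda(s_{k-1}^*)^2-\lambda(s_b^*)^2$. Hence
$\lambda s_k^*\le(\lambda s_{k-1}^*)^2$, and by induction
$\lambda s_k^*\le\lambda^{2^k}$. Therefore $a_k\le1+\lambda^{2^k}$. Set $v_0=0$
and
\[
d_k=\frac{b+1-k}{1-\lambda^{2^k}},\qquad v_k=d_1+\dots+d_k
\qquad(1\le k\le b+1).
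\]
Since $1-\lambda^{2^{k+1}}=(1+\lambda^{2^k})(1-\lambda^{2^k})$, the vector
$v=(v_1,\dots,v_b)^\top$ satisfies, for $1\le k\le b$,
\[
(v^\top A)_k\le v_{k-1}-(1+a_k)v_k+a_kv_{k+1}
=a_kd_{k+1}-d_k
\le\frac{(b-k)-(b+1-k)}{1-\lambda^{2^k}}\le-1.
\]
The first inequality is an equality for $k<b$, and for $k=b$ it adds the term
$a_bv_{b+1}\ge0$. As $0\le d_j\le d_1$ for all $j$, we have
$d_1\le v_k\le bd_1\le1/\delta$ for $1\le k\le b$. So
$v^\top A\le-\delta v^\top$, and $w=v/|v|$ has the required properties.
\end{proof}

\begin{lemma}[Third Moment Bound]\label{lem:moment}
$\E[|X|^3]\le\big(7\kappa/\sqrt N\big)^3$.
\end{lemma}

\begin{proof}
The function $\phi(z)=\sqrt{1+Nz^2}$ satisfies
\[
\phi(z)\ge\max\{1,\sqrt N|z|\},\qquad |\phi'|\le\sqrt N,\qquad \phi''\le N,
\qquad z\phi'(z)=\phi(z)-\frac1{\phi(z)}\ge\phi(z)-1.
\]
Define $u_k(s)=\phi(x_k)$ and $V=\sum_kw_ku_k\ge1$.

When coordinate $k$ jumps, the second-order Taylor remainder of $u_k$ is at
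most $1/(2N)$. Such jumps occur at rate at most $2N$, so
$Gu_k\le\phi'(x_k)(Ax)_k+1$. For $j\ne k$ we have $A_{kj}\ge0$ and
$\phi'(x_k)x_j\le\sqrt N|x_j|\le u_j$. On the diagonal, $-3\le A_{kk}<0$ and
$\phi'(x_k)x_k\ge u_k-1$. Thus
\[
Gu_k\le\sum_{j\ne k}A_{kj}u_j+A_{kk}(u_k-1)+1\le(Au)_k+4.
\]
Averaging with the weights of Lemma~\ref{lem:weights}, we obtain at every state
\begin{equation}\label{eq:drift}
GV\le4-\delta V.
\end{equation}

A jump changes $V$ by an amount $\Delta$ with $|\Delta|\le N^{-1/2}\le V$, so
\[
(V+\Delta)^3-V^3=3V^2\Delta+(3V+\Delta)\Delta^2\le3V^2\Delta+\frac{4V}{N}.
\]
Summing against the jump rates, and using \eqref{eq:drift} and $V\ge1$,
\[
G(V^3)\le3V^2(4-\delta V)+8V\le20V^2-3\delta V^3.
\]
By \eqref{eq:BAR} and Jensen's inequality,
$3\delta\,\E[V(S)^3]\le20\,\E[V(S)^2]\le20\,\E[V(S)^3]^{2/3}$. Hence
$\E[V(S)^3]\le(7/\delta)^3$. Finally, $\max_kw_k\ge1/b$ implies
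$\min_kw_k\ge1/b^2$, so $|X|\le b^2V(S)/\sqrt N$.
\end{proof}

\subsection{Linear Mean-Field Model}

Stein's equation for the linear model $\dot x=Jx$ reduces to a Lyapunov
equation. The same weights bound its solution.

\begin{lemma}[Lyapunov Equation]\label{lem:P}
The matrix $J^\top\otimes I+I\otimes J^\top$ is invertible. The equation
$J^\top P+PJ=-I$ has a unique solution $P$, which is symmetric and satisfies
\[
0\le P_{jk}\le\frac\kappa2\quad\text{for all }j,k,\qquad
2\sum_{k=1}^bP_{kk}\tilde f_k(s^*)=D.
\]
\end{lemma}

\begin{proof}
We have $J+3I\ge0$, and $w^\top(J+3I)\le(3-\delta)w^\top$ by
Lemma~\ref{lem:weights} at $s=s^*$. Expanding the last factor of
$e^{Jt}=e^{-3t}e^{(J+3I)t}$ as a power series gives $e^{Jt}\ge0$ and
$w^\top e^{Jt}\le e^{-\delta t}w^\top$ for $t\ge0$. Since
$\max_kw_k\le b\min_kw_k$,
\begin{equation}\label{eq:decay}
|e^{Jt}e_k|\le b\,e^{-\delta t}.
\end{equation}
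So for every $b\times b$ matrix $C$, the integral
$Y=\int_0^\infty e^{J^\top t}Ce^{Jt}\,dt$ converges, and integrating the
derivative of its integrand gives $J^\top Y+YJ=-C$. The linear map
$Y\mapsto J^\top Y+YJ$ is therefore onto, and hence invertible. Its matrix with
respect to $\vect(\cdot)$ is $J^\top\otimes I+I\otimes J^\top$.

Taking $C=I$ gives $P_{jk}=\int_0^\infty(e^{Jt}e_j)^\top(e^{Jt}e_k)\,dt$. This is
symmetric in $j$ and $k$, and lies in $[0,b^2/(2\delta)]$ by \eqref{eq:decay}.
Moreover $\vect(P)=-(J^\top\otimes I+I\otimes J^\top)^{-1}\vect(I)$, so
$D=2\vect(\tilde F)^\top\vect(P)=2\sum_kP_{kk}\tilde f_k(s^*)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Invertibility is part of Lemma~\ref{lem:P}. Let $g(s)=x^\top Px$. Then
$g(s\pm e_k/N)-g(s)=\pm2(Px)_k/N+P_{kk}/N^2$, so
\[
Gg(s)=2x^\top Pf(s)+\frac2N\sum_{k=1}^bP_{kk}\tilde f_k(s).
\]
Since $a_k=2\lambda s_k^*+\lambda x_k$, equation \eqref{eq:secant} reads
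$f(s)=Jx+q(x)$ with $q_k(x)=\lambda(x_{k-1}^2-x_k^2)$. The Lyapunov equation
gives $2x^\top PJx=-\|x\|^2$. Therefore \eqref{eq:BAR} is the identity
\begin{equation}\label{eq:exact}
\E[\|X\|^2]-\frac DN
=2\,\E\left[X^\top Pq(X)\right]
+\frac2N\sum_{k=1}^bP_{kk}\,\E\left[\tilde f_k(S)-\tilde f_k(s^*)\right].
\end{equation}
For all $s\in\mathcal S$ we have $|q(x)|\le2|x|^2$ and
\[
\sum_{k=1}^b\left|\tilde f_k(s)-\tilde f_k(s^*)\right|
=\frac12\sum_{k=1}^b\left|a_{k-1}x_{k-1}-a_kx_k+x_k-x_{k+1}\right|\le3|x|.
\]
By Lemmas~\ref{lem:moment} and~\ref{lem:P}, and since
$\E[|X|]\le\E[|X|^3]^{1/3}$, the right-hand side of \eqref{eq:exact} has
absolute value at most
\[
2\kappa\,\E[|X|^3]+\frac{3\kappa}N\,\E[|X|]
\le\frac{686\kappa^4+21\kappa^2}{N^{3/2}}\le\frac{707\kappa^4}{N^{3/2}}.
\]
This is \eqref{eq:main}. Under \eqref{eq:HT} the bound is
$O(N^{4\alpha-3/2}\log^{16}N)$, which is $o(N^{-1-\alpha})$ when
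$\alpha<1/10$. \qed

\subsection{Proof of Remark \ref{rem:size}}

As $P\ge0$ and $J_{jk}\ge0$ for $j\ne k$, the $(k,k)$ entry of the Lyapunov
equation gives
\[
-1=2\sum_jP_{kj}J_{jk}\ge2P_{kk}J_{kk}\ge-6P_{kk}.
\]
So $1/6\le P_{kk}\le\kappa/2$. With \eqref{eq:rate} and the formula for $D$ in
Lemma~\ref{lem:P}, this gives $\lambda/6\le D\le\kappa$. Under \eqref{eq:HT}
with $\alpha<1/8$, the right-hand side of \eqref{eq:main} is $o(1/N)$, and
hence $o(D/N)$. \qed

\section{Conclusion}

For Po2 with buffer size $O(\log N)$ and load $1-\gamma N^{-\alpha}$, we
derived the dominant term of the mean-square error from one explicit weight
vector and two stationarity identities. The argument recovers the theorem of
\citet{HLY}, widens its range from $\alpha<1/18$ to $\alpha<1/10$, and makes
the remainder explicit. We do not claim that the exponent $1/10$ is optimal.

\end{document}
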